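\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assu}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\pf}{\noindent\emph{Proof:} }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Solvability of the Inverse Optimal Control problem from every active extremal of a generically perturbed analytic plant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverse Optimal Control (IOC) methods based on the minimum principle fail for some initial conditions, and for some plants they fail for all of them. This paper shows that a small, known, state-dependent perturbation of the dynamics removes both failures. The plant is time-invariant, real analytic and accessible. It has at least two states and independent inputs, and it is input-affine if it has a single input. The perturbation acts in prescribed directions. A normal extremal with the strong Legendre condition is called active if, at some instant, the state moves and the costate is not orthogonal to these directions. For a residual set of smooth perturbations, every active extremal, however short, determines its cost among all analytic costs, up to a factor, a constant and a total derivative. For $k$ given analytic basis functions, almost every polynomial perturbation of a degree linear in $k$ and the dimensions has the same property within their span, and linear growth in $k$ is necessary. If the basis is non-redundant, the soft-constrained method then recovers the true weights from every active extremal. So does the hard-constrained method when its terminal condition holds.
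\end{abstract}

\section{Introduction}
Inverse Optimal Control (IOC) takes an observed motion to be optimal and asks for the cost which it minimises. It is used, for instance, to model human locomotion \cite{mombaur}. The observer does not choose the cost and often cannot choose the initial condition. The most useful guarantee is therefore one which holds for whichever trajectory happens to be recorded.

The problem goes back to Kalman \cite{kalman}. The soft-constrained method of Johnson, Aghasadeghi and Bretl \cite{johnson} and the hard-constrained method of Molloy et al.\ \cite{molloy} write the cost as a weighted sum of basis functions and fit the weights to the minimum principle. Rank tests decide afterwards whether the data were sufficient \cite{molloy,jin}. Recent work treats identifiability for finite-horizon and receding-horizon linear regulators \cite{yuni,jinli}, and gives a zero-one law for identifying a model from one experiment \cite{boulle}.

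Islam, Herrmann and Carrasco \cite{islam} asked which dynamics and initial conditions make the two methods succeed. They showed that, for a second-order linear plant, both fail on a trajectory confined to one real closed-loop mode. There is also a failure which no initial condition can repair. If the problem is a product of two subproblems, their relative weight has no effect on the optimal trajectories \cite{jm,jmz}.

In this work, both failures are removed by adding a known term $b(x)\alpha(x)$ to the dynamics. The matrix $b$ is prescribed and $\alpha$ is free. If $b$ is the input matrix, $\alpha$ is a state feedback, comparable to the force fields applied in motor control experiments \cite{shadmehr}. If $b=I$, the results describe plants with a generic drift. The plant is analytic and accessible, as detailed in Assumption~\ref{as}. The observed arc must be an \emph{active} extremal: at one instant, $\dot x\neq0$ and $b^Tp\neq0$, where $p$ is the costate. The results are as follows.
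\begin{enumerate}
\item For a residual set of smooth $\alpha$, every active extremal determines its cost among all analytic costs, up to a factor, a constant and a total derivative (Theorem~\ref{th:smooth}). No basis functions are needed, and one $\alpha$ serves all such plants.
\item For a given plant and $k$ analytic basis functions, the same holds within their span for almost every polynomial $\alpha$ of an explicit degree, linear in $k$ (Theorem~\ref{th:poly}). Corollary~\ref{cor:methods} deduces solvability of the two methods and a bound on the conditioning of the soft-constrained one.
\item For a controllable linear regulator with positive diagonal weights and non-redundant basis functions, almost every such feedback makes every non-zero initial condition informative (Corollary~\ref{cor:lti}). The linearisation at the origin is unchanged.
\end{enumerate}

Changing the environment to reveal a reward is a known idea for Markov decision processes, where whole policies are observed in several environments \cite{amin,cao}. The closest antecedents of the proof are Sussmann's universal inputs \cite{sussmann} and the theorem of Sontag and Wang that one smooth input is universal for all analytic systems \cite{sontag}. Lemmas~\ref{lem:poly} and~\ref{lem:smooth} are counterparts for a function of the state, which has to work along every curve. A function of time would not suffice here (Example~2). Generic uniqueness of multipliers along singular trajectories is proved in \cite{cjt}, and perturbations of a Hamiltonian are treated as controls in \cite{rifford}. Comparing the costates of two costs along common extremals is the approach of \cite{jmz}, where all the extremals are assumed to be shared.

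Section II sets out the problem and the two methods. Section III proves the results for a general nonlinear plant. Section IV treats perturbations through the input and Linear Time Invariant (LTI) plants. Section V gives examples, two of which show limits of what can be improved, and Section VI concludes.

\section{Preliminaries}
The following notation is used. Gradients are column vectors, $D\alpha$ is the Jacobian of $\alpha$, and analytic means real analytic. For a vector field $Y$, the derivative of a function $\Theta$ along $Y$ is $Y\Theta$, and $\iota_Y$ is contraction with $Y$. The space $C^\infty(\X,\R^r)$ has the topology of uniform convergence of all derivatives on compact sets. A subset is residual if it contains a countable intersection of dense open sets. Residual sets are dense.

The primary optimal control problem is
\begin{equation}\label{primary}
\begin{aligned}
&\underset{u}{\text{minimize}} && \int_{t_0}^{t_f}\ell(x,u)\,dt\\
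&\text{subject to} && \dot x=f(x,u)+b(x)\alpha(x),\quad x(t_0)=x_0,
\end{aligned}
\end{equation}
where $x\in\X\subset\R^n$, $u\in\R^m$, $b(x)\in\R^{n\times r}$ and $\alpha\in C^\infty(\X,\R^r)$. The maps $f$, $b$ and $\alpha$ are known. Any terminal cost or constraint may be added, and the interval may be part of a longer horizon. A \emph{cost} is an analytic function $\ell$ on $\X\times\R^m$.

\begin{assu}\label{as}
(i) $\X$ is open, connected and simply connected, and $n\geq2$.
(ii) $f$ and $b$ are analytic, and $g=\partial f/\partial u$ has rank $m\geq1$ everywhere.
(iii) If $m=1$, then $f$ is affine in $u$.
(iv) The fields $f(\cdot,u)$, $u\in\R^m$, the columns of $b$ and their iterated Lie brackets span $\R^n$ at every point.
\end{assu}

Treating $a=\alpha(x)$ as a separate argument, define
\begin{equation}
H(x,u,p,a)=\ell(x,u)+p^T\big(f(x,u)+b(x)a\big).
\end{equation}
An \emph{arc} is a trajectory of the plant with continuous input on an interval $[t_0,t_f]$, $t_0<t_f$. It is \emph{stationary} for $\ell$, with costate $p$, if
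\begin{equation}\label{pmp}
\dot p+\nabla_xH+(D\alpha)^Tb^Tp=0,\qquad \nabla_uH=0 .
\end{equation}
These are the first-order conditions of the minimum principle in normal form. A stationary arc is an \emph{extremal} if $R=\partial^2H/\partial u^2$ is positive definite along it. By the implicit function theorem, extremals are smooth. An extremal is \emph{active} if, for some $t$,
\begin{equation}\label{active}
\dot x(t)\neq0\quad\text{and}\quad b(x(t))^Tp(t)\neq0 .
\end{equation}

\subsection{Soft-constrained method}
Let $\ell=c^T\phi$, where $\phi$ is a vector of $k$ known analytic basis functions. Some entries of $c$ are known, and at least one of these is non-zero. The method \cite{johnson} minimises the integral of the squared left-hand sides of (\ref{pmp}) over trial weights $e$ and trial costates $\tilde p$. For fixed $(e,\tilde p(t_0))$ this is a linear quadratic problem, called the secondary problem in \cite{islam}. Its minimum is attained and is a quadratic form in $(e,\tilde p(t_0))$, whose matrix $P(t_0)$ is obtained from a Riccati equation. Hence $\ker P(t_0)$ consists of the pairs for which the arc is stationary for $e^T\phi$ with costate $\tilde p$.

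Let $P_s$ be $P(t_0)$ without the rows and columns of the known weights. On an extremal of $c^T\phi$, the method returns $c$ if $P_s$ is positive definite.

\subsection{Hard-constrained method}
This method \cite{molloy} solves the first equation in (\ref{pmp}) exactly, with $\tilde p(t_f)=0$. It then minimises the integral of $\Vert\nabla_uH\Vert^2$, which is a quadratic form $e^TWe$. Thus $e\in\ker W$ if and only if the arc is stationary for $e^T\phi$ with a costate vanishing at $t_f$.

\subsection{The ambiguity which cannot be removed}
A cost is \emph{trivial} if it has the form
\begin{equation}\label{trivial}
\kappa+\nabla S(x)^Tf(x,u),\qquad b^T\nabla S=0,
\end{equation}
with $\kappa\in\R$ and $S$ analytic on $\X$. Along every arc, and for every $\alpha$, it equals $\kappa+dS/dt$. Every arc is stationary for it, with costate $-\nabla S$. This is potential shaping \cite{ng}, and no data of the present kind can detect it. The basis $\phi$ is \emph{non-redundant} if $e^T\phi$ has the form (\ref{trivial}) only when $e=0$ and $\nabla S=0$.

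\section{Solvability of the IOC problem for a general nonlinear primary problem}
The argument has two parts. For a generic $\alpha$, an analytic relation which holds along one arc persists when $D\alpha$ is replaced by an arbitrary input. Two costs which remain stationary together under all such inputs are then shown to be equivalent.

\subsection{Perturbations which act as free inputs}
Let $Y_0$ and $Y_A$ be analytic vector fields on an open subset of $\X\times\R^{J-n}$, with points $z=(x,\cdot)$. Suppose that $Y_A$ depends linearly on $A\in\R^{r\times n}$ and has zero $x$-component. Let $v(z)$ be the $x$-component of $Y_0$, and consider
\begin{equation}\label{ext}
\dot z=Y_0(z)+Y_{D\alpha(x)}(z).
\end{equation}
For an analytic function $\Theta$, we say that $\alpha$ \emph{separates} $(Y,\Theta)$ if the following holds. Whenever a solution of (\ref{ext}) has $\Theta=0$ and $\dot x\neq0$ on an open interval, it also has $Y_A\Theta=0$ on that interval, for every $A$.

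Write $Y_A\Theta=\sum_{j,l}C_{jl}A_{jl}$. The $s$-th time derivative of $\Theta$ along (\ref{ext}) is
\begin{equation}\label{Es}
\begin{aligned}
E_s&=\Lambda_s(v,C)\alpha(x)+\rho_s,\\
\Lambda_s(v,C)\alpha&=\sum_{j,l}C_{jl}\,\partial_l\partial_v^{\,s-1}\alpha_j ,
\end{aligned}
\end{equation}
where $\partial_v$ differentiates along the constant vector $v$. The remainder $\rho_s$ is a polynomial, determined by $s$ and the dimensions, in the derivatives of $\Theta$ and the fields at $z$, and in the derivatives of $\alpha$ at $x$ of orders $1,\dots,s-1$. In each of its monomials, the orders of the factors involving $\alpha$ add up to at most $s$. This follows by induction, since a time derivative raises that sum by at most one. If $v\neq0$ and $C\neq0$, then $\Lambda_s(v,C)$ is a non-zero linear function of the derivatives of order $s$.

Let $\mathcal P_J$ be the space of polynomial maps $\R^n\to\R^r$ whose monomials have degrees between $2$ and $J+3$.

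\begin{lem}\label{lem:poly}
For a given pair $(Y,\Theta)$, Lebesgue almost every $\alpha\in\mathcal P_J$ separates $(Y,\Theta)$.
\end{lem}
\pf Let $O$ be the open set of $z$ with $x\neq0$, $v\neq0$ and $C\neq0$. If $x_i\neq0$, the maps $x_i^2\pi(x)$ with $\deg\pi\leq J+1$ realise all values of the derivatives of order at most $J+1$ at $x$. By the triangular form of (\ref{Es}), the map $(E_1,\dots,E_{J+1})$ is therefore a submersion on $O\times\mathcal P_J$. Its zero set has dimension $\dim\mathcal P_J-1$, so it projects to a null set in $\mathcal P_J$.

Let $\alpha$ lie outside this null set. A solution with $\Theta=0$ and $\dot x\neq0$ has $C=0$ at all times with $x\neq0$. These times are dense in the interval, so $C=0$ throughout. \eop

\begin{lem}\label{lem:smooth}
Let $\mathcal G$ be the set of $\alpha\in C^\infty(\X,\R^r)$ which separate every pair $(Y,\Theta)$, in every dimension $J$. Then $\mathcal G$ is residual.
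\end{lem}
\pf Exhaust $\X$ by increasing compact sets $\X_K$. For integers $J$ and $K$, consider data consisting of a point $x\in\X_K$ and of the Taylor series of $\Theta$ and the fields at a point over $x$. Require that every coefficient of order $i$ has modulus at most $K^{i+1}$, and that $\Vert v\Vert,\Vert C\Vert\geq1/K$. These data form a compact set in the product topology. Let $\mathcal B_{J,K}$ be the set of $\alpha$ for which some such data give $E_s=0$ for all $s\geq1$. By compactness, $\mathcal B_{J,K}$ is closed. Every $\alpha\notin\mathcal G$ lies in one of these sets, so it is enough to show that each has empty interior.

Fix $\alpha_0$ and an integer $\nu\geq1$. Let $\mathcal S$ consist of the $2n+nr+1$ consecutive integers starting at $\nu+1$. There is a trigonometric polynomial $\Gamma:\R^n\to\R^r$ with
\begin{equation}\label{Gamma}
\max_{s\in\mathcal S}\vert\Lambda_s(v,C)\Gamma(\xi)\vert>0
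\end{equation}
for all $\xi$, all $v\neq0$ and all $C\neq0$. To see this, take the trigonometric polynomials of a degree large enough to realise all derivatives of order at most $\max\mathcal S$ at any point. Failure of (\ref{Gamma}) imposes $2n+nr+1$ independent linear conditions on $\Gamma$, while $(\xi,v,C)$ has only $2n+nr$ coordinates. As in Lemma~\ref{lem:poly}, the failing $\Gamma$ form a null set. Since $\Gamma$ is periodic, the maximum in (\ref{Gamma}) has a positive lower bound over all $\xi$ and all the data above.

Put $\alpha_\lambda(x)=\alpha_0(x)+\lambda^{-\nu}\Gamma(\lambda x)$ and let $\lambda\to\infty$. On $\X_K$, a derivative of $\alpha_\lambda$ of order $i$ is $O(\lambda^{\max(i-\nu,0)})$. Let $s\in\mathcal S$. A monomial of $\rho_s$ with at most one factor of order greater than $\nu$ is $O(\lambda^{s-1-\nu})$. A monomial with two or more such factors is $O(\lambda^{s-2\nu})$, which is no larger. Hence, uniformly in the data,
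\[
\lambda^{\nu-s}E_s=(\Lambda_s(v,C)\Gamma)(\lambda x)+O(1/\lambda).
\]
So $\alpha_\lambda\notin\mathcal B_{J,K}$ for large $\lambda$. Since $\alpha_\lambda\to\alpha_0$ with all derivatives of order less than $\nu$, and $\nu$ is arbitrary, $\alpha_0$ is not an interior point. \eop

Nagano's theorem \cite{nagano} states that, for any Lie algebra of analytic vector fields, each point lies on an analytic submanifold whose tangent space at every point is spanned by the algebra. For the algebra generated by $Y_0$ and the $Y_A$, a sufficiently small connected piece of this submanifold will be called the \emph{leaf} through the point.

\begin{lem}\label{lem:leaf}
Suppose that $\alpha$ separates $(Y,\Theta')$ for $\Theta'=\Theta$ and for all iterated derivatives $\Theta'$ of $\Theta$ along $Y_0$ and the $Y_A$. Let a solution of (\ref{ext}) have $\Theta=0$ and $\dot x\neq0$ near $t_1$. Then $\Theta=0$ on the leaf through $z(t_1)$.
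\end{lem}
\pf If $\Theta'$ vanishes along the solution, so does each $Y_A\Theta'$. By (\ref{ext}), so does $Y_0\Theta'$. By induction, all iterated derivatives of $\Theta$ vanish at $z(t_1)$. Some brackets of the fields form a frame of the leaf near that point. The restriction of $\Theta$ to the leaf therefore has zero Taylor series, and it is analytic. \eop

\subsection{The extended system of two costs}
Let $\ell$ and $\tilde\ell$ be costs, with Hamiltonians $H$ and $\tilde H$ and costates $p$ and $\tilde p$. Put $z=(x,u,p,\tilde p,a)$ and
\begin{gather*}
v=f+ba,\qquad y=b^Tp,\qquad \tilde y=b^T\tilde p,\\
G=gR^{-1}g^T .
\end{gather*}
On the open set where $R>0$, define the fields by
\begin{equation}\label{fields}
\begin{aligned}
Y_0x&=v, & Y_Ax&=0,\\
Y_0a&=0, & Y_Aa&=Av,\\
Y_0p&=-\nabla_xH, & Y_Ap&=-A^Ty,\\
Y_0\tilde p&=-\nabla_x\tilde H, & Y_A\tilde p&=-A^T\tilde y .
\end{aligned}
\end{equation}
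The $u$-components are chosen so that both fields annihilate $\nabla_uH$:
\begin{align*}
Y_0u&=R^{-1}\big(g^T\nabla_xH-(\partial_x\nabla_uH)v\big),\\
Y_Au&=R^{-1}g^TA^Ty .
\end{align*}
In particular,
\begin{equation}\label{Yv}
Y_Av=GA^Ty+bAv .
\end{equation}
An extremal of $\ell$ which is stationary for $\tilde\ell$ gives, with $a=\alpha(x)$, a solution of (\ref{ext}) on which $\nabla_uH=\nabla_u\tilde H=0$.

The next lemma allows the rest of the argument to be local.

\begin{lem}\label{lem:global}
Let Assumption~\ref{as} hold. Suppose that a cost $\ell_0$ has the form (\ref{trivial}) on a product $U\times U'$ of open balls, with $S$ analytic on $U$. Then $S$ extends to $\X$, and $\ell_0$ has the form (\ref{trivial}) everywhere.
\end{lem}
\pf By analyticity in $u$, the identity holds on $U\times\R^m$. On $\X\times\R$, with last coordinate $\sigma$, consider the fields $(f(\cdot,u),\ell_0(\cdot,u)-\kappa)$ and $(b_j,0)$. Over $U$, these fields and their brackets annihilate $\sigma-S(x)$. Their span thus has dimension at most $n$ over $U$, and hence everywhere, because minors are analytic. By Assumption~\ref{as}(iv), the span projects onto $\R^n$. It is therefore the kernel of $d\sigma-\vartheta$ for an analytic one-form $\vartheta$ on $\X$, and $\vartheta=dS$ on $U$. By analytic continuation, $\vartheta$ is closed. Since $\X$ is simply connected, $\vartheta$ has a primitive which extends $S$. \eop

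\begin{lem}\label{lem:rigid}
Let Assumption~\ref{as} hold. Let $Z$ be a leaf of (\ref{fields}) on which $\nabla_uH=\nabla_u\tilde H=0$, $v\neq0$ and $y\neq0$. Then there are constants $\mu,\kappa$ and an analytic function $S$ on $\X$ such that
\begin{equation}\label{equiv}
\tilde\ell=\mu\ell+\kappa+\nabla S^Tf,\qquad b^T\nabla S=0
\end{equation}
on $\X\times\R^m$, and $\tilde p=\mu p-\nabla S$ on $Z$.
\end{lem}
\pf All functions and forms are restricted to $Z$. A function annihilated by $Y_0$ and all $Y_A$ is constant, since the brackets of these fields span the tangent spaces of $Z$.

\emph{Step 1: two identities.} Since $\nabla_uH=0$,
\[
dH=\nabla_xH^Tdx+v^Tdp+y^Tda .
\]
By (\ref{fields}), $Y_0H=Y_AH=0$, so $H$ is constant. For $\omega=\sum_idp_i\wedge dx_i$, it follows that
\begin{equation}\label{contract}
\iota_{Y_0}\omega=y^Tda,\qquad \iota_{Y_A}\omega=-y^TA\,dx .
\end{equation}
Likewise $\tilde H$ is constant, and $\tilde\omega=\sum_id\tilde p_i\wedge dx_i$ satisfies (\ref{contract}) with $\tilde y$ in place of $y$.

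\emph{Step 2: $\tilde y$ is a multiple of $y$.} At any point of $Z$, take $A=w\gamma^T$ with $w^Ty=0$ and $g^T\gamma\neq0$. Then $Y_Au=0$ at that point, and
\[
0=Y_A\nabla_u\tilde H=-(w^T\tilde y)\,g^T\gamma .
\]
So $\tilde y=\mu y$, where $\mu=y^T\tilde y/\Vert y\Vert^2$ is an analytic function on $Z$. Now $Y_A\tilde p=\mu Y_Ap$. Applying $Y_A$ to $b^T\tilde p=\mu b^Tp$ therefore gives $(Y_A\mu)y=0$, that is, $Y_A\mu=0$. By (\ref{contract}), the two-form $\beta=\tilde\omega-\mu\omega$ satisfies
\begin{equation}\label{kernel}
\iota_{Y_0}\beta=\iota_{Y_A}\beta=0,\qquad d\beta=-d\mu\wedge\omega .
\end{equation}

\emph{Step 3: the leaf covers an open set of $(x,u)$.} Let $Z'\subset Z$ be open, and let $x$ be in its projection. Suppose that $\eta\in\R^n$ satisfies $\eta^Tv=0$ at all points of $Z'$ over $x$. We claim that
\begin{equation}\label{normal}
\eta^Tb(x)=0,\qquad \eta^Tf(x,u)=0\ \text{ for all }u\in\R^m .
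\end{equation}
The flows of the $Y_A$ keep $x$ fixed. By (\ref{Yv}), $\eta^TGA^Ty+\eta^TbAv=0$ for all $A$. The choice $A=y\eta^T$ gives $\eta^TG\eta=0$, so $g^T\eta=0$. Then $\eta^TbAv=0$ for all $A$, so $\eta^Tb=0$, and hence $\eta^Tf=0$ at these points. Since $g$ has rank $m$, the vectors $Y_Au$ fill $\R^m$. The last equality thus holds for an open set of $u$, and by analyticity for all $u$. This proves (\ref{normal}).

Take a small open set $Z'$ on which the projection to $x$ has maximal rank. Its image is a submanifold, to which $v=Y_0x$ is tangent. By (\ref{normal}), all the fields $f(\cdot,u)$ and the columns of $b$ are tangent to it. By Assumption~\ref{as}(iv), it has dimension $n$. As the $Y_A$ fix $x$ and move $u$ in every direction, the projection to $(x,u)$ is a submersion on $Z'$.

\emph{Step 4: $\mu$ is constant.} Let $Z''$ be the open subset of $Z$ where the range of $g$ is not contained in the line $\R v$. If $m\geq2$, then $Z''=Z$. If $m=1$, then $g$ depends only on $x$. Were $Z''$ empty, (\ref{normal}) would apply to every $\eta$ orthogonal to $g(x)$. All the fields in Assumption~\ref{as}(iv) would then be multiples of $g$ on an open set, which is impossible for $n\geq2$. So $Z''$ is non-empty.

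At a point of $Z''$, choose $\gamma$ with $\gamma^Tv=0$ and $g^T\gamma\neq0$. Let $A$ be the constant matrix equal to $y\gamma^T/\Vert y\Vert^2$ at that point, and let $T=[Y_0,Y_A]$. In the invariant formula for $d\beta(Y_0,Y_A,T)$, every term except $-\beta(T,T)$ has $Y_0$ or $Y_A$ as an argument of $\beta$. All the terms therefore vanish, and (\ref{kernel}) gives
\[
(Y_0\mu)\,\omega(Y_A,T)+(T\mu)\,\omega(Y_0,Y_A)=0 .
\]
At the chosen point, $Av=0$ and $A^Ty=\gamma$, so $Tx=-Y_Av=-G\gamma$. By (\ref{contract}),
\[
\omega(Y_0,Y_A)=0,\qquad \omega(Y_A,T)=\gamma^TG\gamma>0 .
\]
Hence $Y_0\mu=0$ on $Z''$, and by analyticity on $Z$. Together with $Y_A\mu=0$, this shows that $\mu$ is constant.

\emph{Step 5: conclusion.} The form $\beta$ is now closed, so the fields $Y$ with $\iota_Y\beta=0$ form a Lie algebra. By (\ref{kernel}), this algebra spans the tangent spaces of $Z$, so $\beta=0$. Thus the one-form $(\tilde p-\mu p)^Tdx$ is closed. Write it as $-dS$ near a point of $Z'$. There the projection to $x$ is a submersion and $dS$ vanishes on its fibres. So, locally, $S$ is an analytic function of $x$ and $\tilde p=\mu p-\nabla S$.

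From $\tilde y=\mu y$ we get $b^T\nabla S=0$. The constant $\kappa=\tilde H-\mu H$ then equals $\tilde\ell-\mu\ell-\nabla S^Tf$. By Step 3, this is (\ref{equiv}) on an open set of $(x,u)$, and Lemma~\ref{lem:global} extends it to $\X\times\R^m$. The identity for $\tilde p$ extends to all of $Z$ by analyticity. \eop

\subsection{Recovery of the cost}
The first theorem uses no basis functions.

\begin{thm}\label{th:smooth}
Let $\alpha$ belong to the residual set $\mathcal G$, which depends only on $\X$ and $r$. Take any plant satisfying Assumption~\ref{as}, any cost $\ell$, and any active extremal of $\ell$ with costate $p$. This arc is stationary for a cost $\tilde\ell$ with costate $\tilde p$ if and only if (\ref{equiv}) holds for some $\mu$, $\kappa$ and $S$, with $\tilde p=\mu p-\nabla S(x)$ along the arc.
\end{thm}
\pf Sufficiency follows from Section II-C and the linearity of (\ref{pmp}) in $(\ell,p)$. For necessity, choose an interior time $t_1$ at which (\ref{active}) holds. Let $Z$ be the leaf of (\ref{fields}) through $z(t_1)$, small enough that $v\neq0$ and $y\neq0$ on it. The fields annihilate $\nabla_uH$, so it vanishes on $Z$. By Lemma~\ref{lem:leaf}, so does each component of $\nabla_u\tilde H$. Lemma~\ref{lem:rigid} gives (\ref{equiv}), and $\tilde p=\mu p-\nabla S$ at $t_1$. Both sides solve the same linear costate equation, so they agree along the whole arc. \eop

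\begin{rem}
The set $\mathcal G$ is unchanged by adding an analytic map $\alpha_1$, because $Y_{D\alpha_1(x)}$ can be absorbed into $Y_0$. So $\alpha$ can be chosen to vanish, together with its Jacobian, at a given equilibrium.
\end{rem}

For a finite basis, a polynomial perturbation is enough.

\begin{thm}\label{th:poly}
Fix a plant satisfying Assumption~\ref{as} and $k$ analytic basis functions $\phi$. Put
\[
J=3n+m+r+2k .
\]
For almost every $\alpha\in\mathcal P_J$, the conclusion of Theorem~\ref{th:smooth} holds simultaneously for all $\ell=c^T\phi$, all $\tilde\ell=e^T\phi$ and all active extremals of $\ell$.
\end{thm}
\pf Append $c$ and $e$ to $z$ as coordinates on which the fields have zero components. Then (\ref{fields}) is a single analytic system in dimension $J$. Consider the components of $\nabla_u\tilde H$ and $y$, and their iterated derivatives along $Y_0$ and the $Y_A$, with $A$ in a basis of $\R^{r\times n}$. This family is countable. By Lemma~\ref{lem:poly}, almost every $\alpha$ separates $(Y,\Theta)$ for all its members $\Theta$. Since $Y_A$ is linear in $A$, this is all that the proofs of Lemma~\ref{lem:leaf} and Theorem~\ref{th:smooth} use. The components of $y$ are included for use in Section IV. \eop

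\begin{rem}
The restriction $n\geq2$ is necessary. For the scalar plant $\dot x=u+\alpha(x)$, an extremal on which $H=h$ is stationary for $\chi(x)(\ell-h)$, with costate $\chi(x)p$, for every analytic $\chi$ and every $\alpha$.
\end{rem}

\subsection{Solvability for the soft- and hard-constrained methods}

\begin{cor}\label{cor:methods}
Let Assumption~\ref{as} hold, let $\phi$ be non-redundant, and let $\alpha$ be as in Theorem~\ref{th:smooth} or Theorem~\ref{th:poly}.

(i) On every active extremal of $c^T\phi$, $\ker P(t_0)$ is spanned by $(c,p(t_0))$. Hence $P_s>0$, and the soft-constrained method returns $c$.

(ii) If also $p(t_f)=0$, then $\ker W$ is spanned by $c$, and the hard-constrained method returns $c$.

(iii) Let $\alpha$ be as in Theorem~\ref{th:poly}. Fix $[t_0,t_f]$ and the known weights. Let $\mathcal K$ be a compact set of initial data $(x,u,p,c)$ of extremals defined on this interval. There are $\varepsilon,\theta>0$ such that, on $\mathcal K$,
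\begin{equation}\label{cond}
\lambda_{\min}(P_s)\geq\varepsilon\big(\Vert\dot x(t_0)\Vert\,\Vert b^Tp(t_0)\Vert\big)^{\theta}.
\end{equation}
\end{cor}
\pf (i) Let $(e,\tilde p(t_0))\in\ker P(t_0)$. By (\ref{equiv}), $(e-\mu c)^T\phi$ is trivial. Non-redundancy gives $e=\mu c$ and $\nabla S=0$, so $\tilde p=\mu p$. If $e$ vanishes in the position of a non-zero known weight, then $\mu=0$. Hence $P_s>0$.

(ii) We have $c\in\ker W$, and every element of $\ker W$ is a multiple of $c$ by (i).

(iii) The initial data of extremals defined on $[t_0,t_f]$ form an analytic manifold. On it, $\det P_s$ and $\psi=\Vert\dot x(t_0)\Vert^2\Vert b^Tp(t_0)\Vert^2$ are analytic, because solutions of analytic differential equations depend analytically on the data. By (i), $\psi$ vanishes wherever $\det P_s$ does. For two such analytic functions, the \L ojasiewicz inequality \cite{bm} bounds $\vert\det P_s\vert$ from below, on each compact set, by a positive multiple of a power of $\psi$. Since $P_s$ is positive semi-definite and bounded on $\mathcal K$, (\ref{cond}) follows. \eop

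\section{Solvability of the IOC problem for perturbations through the input}
In this section, $f=f_0(x)+g(x)u$ and $b=g$, so that
\begin{equation}\label{matched}
\dot x=f_0(x)+g(x)\big(u+\alpha(x)\big).
\end{equation}
Then $b^Tp=-\nabla_u\ell$ along extremals, $R=\partial^2\ell/\partial u^2$, and trivial costs do not depend on $u$.

\subsection{The trajectories which determine the cost}
An extremal of $\ell$ is said to \emph{determine the cost} if every cost for which it is stationary has the form (\ref{equiv}). For (\ref{matched}), these extremals can be described exactly.

\begin{cor}\label{cor:iff}
Let (\ref{matched}) satisfy Assumption~\ref{as}, and let $\alpha\in\mathcal G$. An extremal of $\ell$ determines the cost if and only if $x$ is not constant and $\nabla_u\ell$ is not identically zero along it.
\end{cor}
\pf Suppose that the extremal is not active. On the set of times where $\nabla_u\ell\neq0$, the state is locally constant. Since $g$ has rank $m$, so are $u$ and $\nabla_u\ell$. This set is then both open and closed. So either $x$ is constant or $\nabla_u\ell\equiv0$. Sufficiency now follows from Theorem~\ref{th:smooth}.

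For necessity, put $\tilde\ell=\Vert u-u(t_0)\Vert^4$ if $x$ is constant, and $\tilde\ell=\Vert\nabla_u\ell\Vert^4$ if $\nabla_u\ell\equiv0$ along the arc. The arc is stationary for $\tilde\ell$ with zero costate. The Hessian of $\tilde\ell$ vanishes on the arc, so (\ref{equiv}) would force $\mu=0$. But $\tilde\ell$ depends on $u$, so it is not trivial. \eop

For a quadratic input penalty and a non-trivial state cost, the second condition follows from the first.

\begin{lem}\label{lem:idle}
Let (\ref{matched}) satisfy Assumption~\ref{as}. Let $\ell=q(x)+u^TEu$, where $E>0$ and $q$ is not trivial. Suppose that $\alpha\in\mathcal G$, or that $\ell=c^T\phi$ and $\alpha$ lies in the set of full measure constructed for Theorem~\ref{th:poly}. Then every extremal with non-constant $x$ is active.
\end{lem}
\pf Otherwise $y=-2Eu$ vanishes on an interval where $\dot x\neq0$. Take $(\tilde\ell,\tilde p)=(\ell,p)$. By Lemma~\ref{lem:leaf}, $y=0$ on a leaf $Z$ where $v\neq0$, and so $u=0$ on $Z$. Step 1 of Lemma~\ref{lem:rigid} does not use $y\neq0$. It shows that $H$ is a constant $\kappa$ and that $\iota_{Y_0}\omega=\iota_{Y_A}\omega=0$. Hence $\omega=0$ on $Z$.

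Here $Y_Av=gAv$. If $\eta^Tv=0$ on the points over $x$, then $\eta^Tg=0$ and $\eta^Tf_0=0$. As in Step 3, the projection to $x$ is therefore a submersion on an open subset of $Z$. As in Step 5, $p=-\nabla S(x)$ there, locally. So $g^T\nabla S=0$ and $q=\kappa+\nabla S^Tf_0$ on an open set. By Lemma~\ref{lem:global}, $q$ is trivial, a contradiction. \eop

\subsection{The infinite horizon LTI primary problem}
Consider the regulator studied in \cite{islam}, with any $n\geq2$, any number of inputs, and an added feedback:
\begin{equation}\label{lti}
\begin{aligned}
&\underset{u}{\text{minimize}} && \int_0^\infty(x^TQx+u^TEu)\,dt\\
&\text{subject to} && \dot x=Mx+N(u+\alpha(x)),\quad x(0)=x_0 .
\end{aligned}
\end{equation}
The inputs are locally bounded, and $Q$ and $E$ are diagonal and positive definite. The basis functions are the $x_i^2$ and $u_j^2$, and one weight is known. Let $F_i(s)$ be the $i$-th row of $(sI-M)^{-1}N$.

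\begin{cor}\label{cor:lti}
Let $(M,N)$ be controllable and let $N$ have rank $m$. Suppose that the $n$ matrix functions $F_i(-s)^TF_i(s)$ are linearly independent over $\R$. Then almost every $\alpha\in\mathcal P_{5n+4m}$ has the following property. For all $Q$, $E$ and $x_0\neq0$, the soft-constrained method recovers the true weights from any time window of any optimal trajectory of (\ref{lti}).
\end{cor}
\pf Assumption~\ref{as} holds, and $r=m$, $k=n+m$ give $J=5n+4m$. We first check non-redundancy. Let $e^T\phi$ have the form (\ref{trivial}). It does not depend on $u$, and evaluation at the origin gives $\kappa=0$. So $\sum_ie_ix_i^2=dS/dt$ has zero mean on every sinusoidal trajectory of $\dot x=Mx+Nu$. This gives $\sum_ie_iF_i(-s)^TF_i(s)=0$ on the imaginary axis, so $e=0$. Then $S$ is constant along all trajectories, and controllability gives $\nabla S=0$. In particular, $x^TQx$ is not trivial.

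An optimal trajectory is optimal on each compact interval for its own endpoints. Its linearisation differs from $(M,N)$ by a feedback and is controllable, so the minimum principle holds in normal form. The trajectory is therefore an extremal, and it is analytic in $t$. If $x$ were constant on a window, it would equal $x_0$ for all time and the cost would be infinite. But a finite cost is attained by cancelling $\alpha$ and applying a stabilising gain. By Lemma~\ref{lem:idle}, every window is active, and Corollary~\ref{cor:methods} applies. \eop

\section{Examples}
Three examples are given.

\textbf{Example 1:} Take the plant of \cite[Example 2]{islam} and add the feedback $\epsilon x_1^2$:
\begin{equation}
\dot x_1=x_2,\qquad \dot x_2=-0.64x_1-0.16x_2+u+\epsilon x_1^2 .
\end{equation}
Let $\ell=c_1x_1^2+c_2x_2^2+u^2$, with the last weight known. Eliminating $p$ from (\ref{pmp}) gives
\begin{equation}\label{el}
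\ddot u-0.16\dot u+(0.64-2\epsilon x_1)u+c_1x_1-c_2\ddot x_1=0 .
\end{equation}
A null vector of $P_s$ has $\tilde p_2=0$, $\tilde p_1=-2e_2x_2$ and $e_2\ddot x_1=e_1x_1$. So the soft-constrained method fails on a non-constant extremal exactly when $\ddot x_1=\sigma x_1$ for a constant $\sigma$. For $\epsilon=0$, the single-mode trajectories are of this kind.

For $\epsilon\neq0$, substituting $\ddot x_1=\sigma x_1$ turns the left-hand side of (\ref{el}) into $2\epsilon^2x_1^3$ plus a polynomial of degree at most two in $(x_1,\dot x_1)$. If $\sigma\neq0$, the coefficients of $\exp(\pm3\sqrt\sigma\,t)$ force $x_1=0$. If $\sigma=0$, the coefficient of $t^3$ forces $x_1$ to be constant. Thus every $\epsilon\neq0$ makes the problem solvable from every non-constant extremal.

\textbf{Example 2:} Let $\dot x=u+\alpha$ in $\R^2$, with
\[
\ell=(c_1x_1^2+c_3u_1^2)+(c_2x_2^2+c_4u_2^2),\qquad c_3,c_4>0 .
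\]
If $\alpha$ is zero, or any known function of time, the problem is a product. The two brackets can then be rescaled separately without changing any extremal. So an open-loop disturbance cannot replace the function of the state.

Now perturb only the first equation, with $b=(1,0)^T$. The trivial costs are $\kappa+S'(x_2)u_2$, so the basis is non-redundant. By Corollary~\ref{cor:methods}, almost every scalar $\alpha\in\mathcal P_{17}$ makes the four weights recoverable, up to a common factor, from every extremal with $\dot x\neq0$ and $u_1\neq0$ at some instant.

\textbf{Example 3:} Let $\dot x=u+\alpha(x)$ in $\R^2$, with $b=I$ and $\alpha$ analytic. Consider the arc $x(t)=(\tau t,0)$. Its input $u=(\tau,0)^T-\alpha(x_1,0)$ is not identically zero for at least one $\tau\in\{1,2\}$. Along this arc, write
\[
\dot u+(D\alpha)^Tu=\big(h_1(x_1),h_2(x_1)\big)^T .
\]
The arc is an active extremal, with $p=-u$, of
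\[
\ell=\tfrac12\Vert u\Vert^2+\int_0^{x_1}h_1(\xi)\,d\xi+x_2h_2(x_1).
\]
It is also an extremal of $\ell+x_2^2$, which does not have the form (\ref{equiv}). Hence no analytic $\alpha$ has the property of Theorem~\ref{th:smooth} for this plant.

If $\alpha$ is a polynomial of degree at most $\delta$, where $\delta\geq1$, both costs lie in the span of
\[
\Vert u\Vert^2,\quad x_2^2,\quad x_1^{i},\quad x_2x_1^{i-1}\qquad(1\leq i\leq2\delta).
\]
For this basis, $k=4\delta+2$, and no polynomial of degree at most $(k-2)/4$ has the property of Theorem~\ref{th:poly}. The linear growth of the degree with $k$ is therefore necessary.

\section{Conclusion}
For the analytic plants of Assumption~\ref{as}, a generic state-dependent perturbation makes every active extremal determine its cost, up to a factor and a trivial cost. When a generic smooth perturbation enters through all inputs of an input-affine plant, the only extremals which fail are those on which the state is at rest or $\nabla_u\ell$ vanishes identically. For a finite non-redundant basis, a polynomial perturbation with coefficients drawn from any density makes the soft-constrained method succeed on all active extremals, with probability one. The same holds for the hard-constrained method when its terminal condition is met.

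The results require that the perturbation is known and that the observed motion is a normal extremal of the perturbed problem. Theorem~\ref{th:smooth} gives uniqueness without a stability estimate, and the constants in (\ref{cond}) are not explicit. Choosing the perturbation to optimise the conditioning remains open.

\end{document}
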